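# Sharp well-posedness of behavioral portfolio choice under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor with cumulative prospect theory (CPT) preferences who pays proportional transaction costs and may run into debt. Her utilities of gains and losses have power growth with exponents $\alpha$ and $\beta$. The corresponding probability distortions are comparable to powers with exponents $\gamma$ and $\delta$. In the multi-asset fractional Black–Scholes model with Hurst index $H\ne1/2$, and for $\alpha<\beta$, we prove that the value is finite if and only if
$$\frac{\alpha}{\gamma}\le \sin^2(\pi H)\,\frac{\beta}{\delta}.$$
For $H=1/2$ the criterion is the strict inequality. In these cases an optimal causally randomized strategy exists. The threshold does not depend on the size of the costs, the horizon, the drift or the volatility. For one risky asset with a Gaussian log-price satisfying a support and a regularity condition, the factor $\sin^2(\pi H)$ becomes $1-\rho^2$, the case of equality being left open. Here $\rho$ is the maximal correlation between past and future increments. The proofs rest on an inequality, with optimal exponents, that bounds the turnover of a strategy by its terminal loss.

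**Keywords:** Cumulative prospect theory, Markets with transaction costs, Well-posedness, Fractional Brownian motion, Reverse hypercontractivity

**MSC Classification:** 60G15, 60G22, 91G10, 93E20

## 1 Introduction

An agent described by cumulative prospect theory [21] overweights rare events. If she can buy a large, improbable gain at the price of a tolerable loss, her portfolio problem has infinite value. Jin and Zhou [13] showed that this happens for ordinary preferences in frictionless markets. The first question about a behavioral model is therefore which preferences it can accommodate.

For power-type preferences without friction, much is known. In a class of continuous-time models, Rásonyi and Rodrigues [18] proved that $\alpha/\gamma\le1\le\beta/\delta$ is necessary, and that the strict inequalities together with $\alpha<\beta$ are sufficient. In discrete time, Carassus and Rásonyi [3] found the necessary condition $\alpha/\gamma\le\beta/\delta$. Its sufficiency for $\alpha<\beta$ was raised as a question in [19].

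Under proportional transaction costs, the existence of CPT optimizers was addressed by Chau and Rásonyi [5] and by Sidorenko [20], whose paper is our starting point. Both works allow prices that are not semimartingales. Both also require the portfolio to stay solvent and the CPT utility of gains to be bounded, so that finiteness of the value is built into the hypotheses.

The standard non-semimartingale example is the fractional Black–Scholes model, which transaction costs make free of arbitrage [10]. In this model, concave expected utility has been treated on the real line for utilities bounded from above [8], and for unbounded utilities under the solvency constraint [7]. We know of no criterion covering unbounded utilities of both gains and losses, even for concave expected utility.

In this paper we remove both restrictions of [5, 20] for Gaussian log-prices. In the fractional Black–Scholes model we classify all quadruples $(\alpha,\beta,\gamma,\delta)$, including those on the boundary (Theorem 7). Two effects appear.

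* For $H=1/2$, arbitrarily small costs remove the number $1$ from the frictionless condition. Only the comparison of $\alpha/\gamma$ with $\beta/\delta$ remains.
* For $H\ne1/2$, no level of costs neutralizes the memory of prices. It shrinks the permitted range by exactly the factor $\sin^2(\pi H)$.

The mechanism is as follows. With transaction costs, a large position cannot be built without at some point incurring a debt of nearly the same order. That debt becomes a terminal loss if prices then stay almost constant. The investor can choose a rare moment at which constant prices are unlikely, and the correlation between past and future determines how unlikely they can be made.

Several ingredients are borrowed. The use of almost constant prices is Guasoni's stickiness argument [10]. Bounding wealth through the number of price oscillations comes from [7], where it is done for solvent strategies. We estimate that number by the isoperimetric method of [4]. Lower bounds for intersections of correlated events by Borell's reverse hypercontractivity [2] follow [16]. Our contribution is a quantitative form of stickiness at stopping times with the best exponent, the resulting gain–loss inequality, and strategies showing that it is optimal.

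Section 2 describes the setting and states the results for Gaussian models. Section 3 treats the fractional Black–Scholes model and gives examples. Section 4 contains the proofs, and the Appendix contains three auxiliary lemmas.

## 2 General setting

Fix $T>0$ and $d\ge2$. We write $xy$ for the scalar product, $x\odot y$ for the componentwise product, $|\cdot|$ for the Euclidean norm and $\|Y\|=\sup_{t\le T}|Y_t|$. The notation $f\asymp g$ means $cg\le f\le Cg$. Constants $c,C>0$ may change from line to line and never depend on the strategy.

We use Kabanov's model [14]. Let $K\subset\mathbb R^d$ be a closed convex cone with $K\cap(-K)=\{0\}$ and $\mathbb R^d_+\setminus\{0\}\subset\operatorname{int}K$. Its dual cone $K^*$ has non-empty interior, and $\Lambda:=\{z\in K^*:z^1=1\}$ is a compact subset of $(0,\infty)^d$. The liquidation function is
$$\ell(v):=\sup\{y:\ v-ye_1\in K\}=\min_{z\in\Lambda}zv .$$
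Prices are $S^i=\exp Y^i$, where $Y$ is a continuous process with $Y_0=0$ and $Y^1\equiv0$. Put $\mathcal F_t:=\sigma(Y_s,\,s\le t)$.

**Definition 1.** A *strategy* is a càdlàg process $B$, defined together with $Y$ on some probability space, such that:

1. $B_s-B_t\in K$ for $0{-}\le s\le t\le T$, where $B_{0-}:=0$;
2. for $t<u\le T$, the $\sigma$-algebra $\sigma(B_s,\,s\le t)$ is conditionally independent of $Y$ given $\mathcal F_u$.

The second requirement is the usual compatibility, or causal randomization, condition; see [15]. It holds for strategies adapted to the price filtration enlarged by an independent uniform variable, which is the type of randomization used in [5, 20]. Let $\mathbb G=(\mathcal G_t)$ be the usual augmentation of the filtration of $(Y,B)$. Then
$$P(F\mid Y)=P(F\mid\mathcal F_u)\qquad\text{for }F\in\mathcal G_t,\ t<u\le T. \tag{1}$$

A strategy has finite variation, and $dB/d\operatorname{Var}B\in-K$; see [14, Section 3.6] or [20, Appendix]. Starting from zero, it produces the holdings $\widehat V_t:=\int_{[0,t]}(1/S_s)\odot dB_s$, whose monetary values are $V_t:=S_t\odot\widehat V_t$. Its terminal profit and its total size are
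$$X=X^B:=\ell(V_T),\qquad U=U^B:=\sup_{t\le T}|V_t|+\operatorname{Var}_{[0,T]}B .$$
Note that $|X|\le CU$. We call $B$ *simple* if it is adapted to $(\mathcal F_t)$, is piecewise constant with a bounded number of jumps, and has $\ell(V)$ bounded below by a constant.

**Assumption 2.** The process $Y$ is Gaussian and not deterministic, and $P(\|Y\|<a)>0$ for every $a>0$. There are $\eta\in(0,1]$ and $C$ such that
$$\operatorname{var}\Big(\sum_{j=1}^n v_j(Y_{t_j}-Y_{t_{j-1}})\Big)\le Cn^{1-\eta}(t_n-t_0)^\eta \tag{2}$$
for all $n$, all $0\le t_0<\dots<t_n\le T$ and all vectors $|v_j|\le1$.

For $t\le u$, let $\rho(t,u)$ be the supremum of $|\operatorname{corr}(A,G)|$ over non-degenerate finite linear combinations
$$A\in\operatorname{span}\{Y^i_s:\ s\le t,\ i\le d\},\qquad G\in\operatorname{span}\{Y^i_s-Y^i_u:\ u\le s\le T,\ i\le d\},$$
with $\sup\varnothing=0$. Put $\rho:=\sup_t\rho(t,t)$. Define $\rho_1\le\rho$ in the same way, but with each $G$ formed from the increments of a single asset. Finally, set
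$$\kappa:=1-\rho^2,\qquad \kappa_1:=1-\rho_1^2 .$$
With one risky asset, $\kappa=\kappa_1$.

**Assumption 3.** The utilities $u_\pm:\mathbb R_+\to\mathbb R_+$ and the distortions $w_\pm:[0,1]\to[0,1]$ are continuous, non-decreasing and vanish at zero. For some $\alpha,\beta,\gamma,\delta>0$,
$$u_+(y)\asymp y^\alpha,\quad u_-(y)\asymp y^\beta\quad(y\ge1),\qquad w_+(y)\asymp y^\gamma,\quad w_-(y)\asymp y^\delta\quad(0\le y\le1).$$
The benchmark $W$ is an $\mathcal F_T$-measurable random vector with finite moments of all orders.

Fix an endowment $x\in\mathbb R^d$ and a loss aversion coefficient $k>0$. Put
$$\xi^B:=\ell(S_T\odot x+V_T-W),\qquad \mathcal I_\pm(B):=\int_0^\infty w_\pm\Big(P\big(u_\pm((\xi^B)^\pm)>y\big)\Big)\,dy .$$
The optimization problem is
$$\sup\{\mathcal I_+(B)-k\,\mathcal I_-(B):\ B\text{ is a strategy},\ \mathcal I_-(B)<\infty\}. \tag{3}$$
No solvency or admissibility constraint is imposed. Every simple strategy is feasible.

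**Definition 4.** Problem (3) is *well-posed* if the supremum is finite and attained. It is *ill-posed* if the supremum over simple strategies is already $+\infty$.

Our statements about finiteness therefore apply to every class of strategies between the simple ones and those of Definition 1. Attainment is claimed only in the sense of Definition 1.

The first result is the gain–loss inequality.

**Theorem 5.** *Let Assumption 2 hold and let $p,q\in(0,\infty)$. If $q<\kappa p$, there is $C$ such that*
$$\|U^B\|_{L^q}\le C\,\|(X^B)^-\|_{L^p}\qquad\text{for every strategy }B. \tag{4}$$
*If $q>\kappa_1p$, then (4) fails, even for simple strategies and with $(X^B)^+$ in place of $U^B$.*

**Theorem 6.** *Let Assumptions 2 and 3 hold.*

*(i) Suppose that $\alpha/\gamma<\kappa\beta/\delta$. Then (3) is well-posed for every $k$ if $\alpha<\beta$, and for all sufficiently large $k$ if $\alpha=\beta$.*

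*(ii) If $\alpha>\beta$ or $\alpha/\gamma>\kappa_1\beta/\delta$, then (3) is ill-posed for every $k$. If $\alpha=\beta$, it is ill-posed for all sufficiently small $k$.*

## 3 Portfolio investment in the fractional Black–Scholes model

Let $Z^H$ be a vector of $d-1$ independent fractional Brownian motions with Hurst index $H\in(0,1)$. Let $\mu\in\mathbb R^{d-1}$, let $\Sigma$ be an invertible matrix, and put
$$(Y^2_t,\dots,Y^d_t)=\mu t+\Sigma Z^H_t. \tag{5}$$
By Lemma 17, Assumption 2 holds and $\kappa=\kappa_1=\sin^2(\pi H)$. The following theorem, which also decides the boundary cases, is the main result of the paper.

**Theorem 7.** *Consider the model (5) under Assumption 3, and the condition*
$$\alpha\le\beta,\qquad \frac\alpha\gamma\le\sin^2(\pi H)\,\frac\beta\delta, \tag{6}$$
*where the second inequality is required to be strict if $H=1/2$ and $\alpha<\beta$.*

*(i) If (6) fails, then (3) is ill-posed for every $k$.*

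*(ii) If (6) holds and $\alpha<\beta$, then (3) is well-posed for every $k$.*

*(iii) If (6) holds and $\alpha=\beta$, then (3) is well-posed for all sufficiently large $k$ and ill-posed for all sufficiently small $k$.*

*Moreover, (4) holds if and only if $q\le p\sin^2(\pi H)$.*

**Example 1 (Expected utility).** Let $w_\pm(y)=y$, and take a concave utility on $\mathbb R$ with growth exponents $\alpha<1<\beta$. The maximal expected utility is finite exactly when $\alpha\le\beta\sin^2(\pi H)$. For square-root gains and quadratic losses, this means $1/6\le H\le5/6$, whatever the costs.

**Example 2 (S-shaped utility).** Let $H=1/2$, $w_\pm(y)=y$ and $\alpha<\beta<1$. Without friction the value is infinite [13, 18]. With any cone $K$ as above, the problem is well-posed.

**Example 3 (Tversky–Kahneman preferences).** The estimates in [21] are $\alpha=\beta=0.88$, $\gamma=0.61$ and $\delta=0.69$. They violate (6) for every $H$. Transaction costs alone never give this investor a finite value.

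The solvency constraint of [20] does give her one, and boundedness of $u_+$ is not needed. For concave expected utility in the fractional model, the corresponding result is in [7].

**Theorem 8.** *Let Assumptions 2 and 3 hold and let $x\in K$. Restrict (3) to strategies with $S_t\odot x+V_t\in K$ for all $t$. Then the supremum is finite and attained for all $\alpha,\beta,\gamma,\delta,k>0$.*

Theorem 6 gives explicit thresholds in other models too.

**Example 4 (Mean reversion).** Let $d=2$ and $dY^2_t=-aY^2_t\,dt+dZ_t$, where $a>0$ and $Z$ is a Brownian motion. Assumption 2 holds with $\eta=1$. By the Markov property, it suffices to take $A=Y^2_t$ in the definition of $\rho(t,t)$. Observing the future increments is equivalent to observing $Z_u-Z_t-a(u-t)Y^2_t$ for $u\in[t,T]$. This adds $a^2(T-t)$ to the reciprocal variance of $Y^2_t$. Hence
$$\frac1\kappa=\frac1{\kappa_1}=1+\frac a2\max_{0\le t\le T}(T-t)(1-e^{-2at}).$$
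If $\alpha<\beta$ and $\alpha/\gamma<\beta/\delta$, the problem is thus well-posed below a finite critical horizon and ill-posed above it. This horizon does not depend on the costs.

## 4 Proofs

Assumption 2 is in force throughout. For $\xi\ge0$ we write $\|\xi\|_{p,\infty}:=\sup_{v>0}vP(\xi\ge v)^{1/p}$.

### 4.1 Pathwise estimates

Fix $z\in\Lambda\cap\operatorname{int}K^*$. Choose $\varepsilon\in(0,1)$ and $c_0>0$ such that
$$(z\odot e^y)\,b\ge c_0|b|\qquad\text{for }b\in K,\ |y|\le\varepsilon, \tag{7}$$
where $e^y$ is taken componentwise. The maximal debt of a strategy is $D:=\sup_{t\le T}(zV_t)^-$.

Write $\operatorname{osc}_IY:=\sup_{s,t\in I}|Y_t-Y_s|$ and $\omega(h):=\sup_{|t-s|\le h}|Y_t-Y_s|$. Let $N_s$ be the largest $n$ for which there are $s\le t_0<\dots<t_n\le T$ with $|Y_{t_j}-Y_{t_{j-1}}|\ge\varepsilon/2$ for all $j$. Put $N:=N_0$ and $\pi_0:=P(\|Y\|\le\varepsilon/8)>0$. By Lemma 16,
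$$P(N\ge n)\le Ce^{-cn^{1+\eta}},\qquad P(\omega(h)>\varepsilon/2)\le Ce^{-ch^{-\eta}}. \tag{8}$$

**Lemma 9.** *There is $C_0>1$ such that the following holds pathwise, for every strategy and every $s\in[0,T]$.*

*(i) $\sup_{t\in[s,T]}|V_t|+\operatorname{Var}_{[s,T]}B\le C_0^{N_s+1}(|V_{s-}|+D)$. In particular, $U\le C_0^{N+1}D$.*

*(ii) If $\operatorname{osc}_{[s,T]}Y\le\varepsilon$, then $X\le zV_s$.*

*Proof.* Suppose that $\operatorname{osc}_{[s,t]}Y\le\varepsilon$. By (7),
$$zV_t-(z\odot S_t)\widehat V_{s-}=\int_{[s,t]}(z\odot e^{Y_t-Y_r})\,dB_r\le-c_0\operatorname{Var}_{[s,t]}B .$$
Hence $c_0\operatorname{Var}_{[s,t]}B\le D+e^\varepsilon|z||V_{s-}|$. Also, $\sup_{[s,t]}|V|\le e^\varepsilon(|V_{s-}|+\operatorname{Var}_{[s,t]}B)$. Together these give
$$\sup_{[s,t]}|V|+\operatorname{Var}_{[s,t]}B+D\le C(|V_{s-}|+D).$$
Cut $[s,T]$ each time $Y$ has moved by $\varepsilon/2$ from its value at the previous cut. This gives at most $N_s+1$ intervals, on each of which the oscillation is at most $\varepsilon$. Iterating the last estimate and summing proves (i).

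In (ii), the vector $z':=z\odot e^{Y_s-Y_T}$ lies in $\Lambda$, by (7) and $Y^1\equiv0$. Using (7) again on $(s,T]$,
$$X\le z'V_T=(z\odot S_s)\widehat V_T\le(z\odot S_s)\widehat V_s=zV_s .\qquad\square$$

### 4.2 Quantitative stickiness

We use the following form of Borell's reverse hypercontractivity [2]; see [6, Theorem 1]. Suppose that two jointly Gaussian families are such that the correlation between their linear combinations never exceeds $\varrho$. Let $f$ and $g$ be bounded non-negative measurable functions of the first and the second family, respectively. Then
$$E fg\ge(Ef^a)^{1/a}(Eg^b)^{1/b}\qquad\text{if }a,b\in(0,1),\ (1-a)(1-b)\ge\varrho^2. \tag{9}$$
The statement for finite families extends to continuous processes by martingale convergence.

**Definition 10.** A number $\kappa'>0$ is a *decoupling exponent* if there is $c_1>0$ such that, for all sufficiently small $h>0$,
$$\sup_{t\le T-h}\rho(t,t+h)^2\le1-\kappa'-\frac{2c_1}{\log^2h}.$$

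Since $\rho(t,t+h)\le\rho$, every $\kappa'\in(0,\kappa)$ is a decoupling exponent. In the model (5) with $H\ne1/2$, Lemma 17 shows that $\kappa$ itself is one. This will settle the boundary case.

**Lemma 11.** *Let $\kappa'$ be a decoupling exponent and let $\nu\in(0,1)$. There is $\theta_0$, independent of the strategy, such that for $\theta\ge\theta_0$ and every $\mathbb G$-stopping time $\tau$,*
$$P(\tau\le T)\ge e^{-\kappa'\theta-\theta^\nu}\quad\Longrightarrow\quad P\big(\tau\le T,\ \operatorname{osc}_{[\tau,T]}Y\le\varepsilon\big)>e^{-\theta}.$$

*Proof.* Put $m:=\lceil\theta^{2/\eta}\rceil$, $h:=T/m$, $t_j:=jh$ and $s:=c_1/\log^2h$. Thus $s\asymp1/\log^2\theta$ for large $\theta$. For some $j\in\{1,\dots,m+1\}$, the event $F:=\{\tau\le T,\ t_{j-1}\le\tau<t_j\}$ satisfies
$$P(F)\ge e^{-\kappa'\theta-\theta^\nu}/(m+1).$$
If $j\le m-2$, put $F':=\{\operatorname{osc}_{[t_{j+1},T]}Y\le\varepsilon/2\}$. Otherwise put $F':=\Omega$. In both cases $P(F')\ge\pi_0$, and
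$$F\cap F'\cap\{\omega(2h)\le\varepsilon/2\}\subset\{\tau\le T,\ \operatorname{osc}_{[\tau,T]}Y\le\varepsilon\}. \tag{10}$$

We claim that
$$P(F\cap F')\ge P(F)^{1/(\kappa'+s)}\,\pi_0^{1/s}. \tag{11}$$
Definition 10 forces $\kappa'+2s\le1$, so the claim is clear when $F'=\Omega$. Let $j\le m-2$. The event $F$ is an increasing union of events from $\sigma$-algebras $\mathcal G_t$ with $t<t_j$. By (1), $f:=P(F\mid Y)$ is $\mathcal F_{t_j}$-measurable. The event $F'$ depends only on the increments after $t_j+h$. Moreover,
$$(1-\kappa'-s)(1-s)\ge1-\kappa'-2s\ge\rho(t_j,t_j+h)^2 .$$
So (9) applies to $f$ and $g=\mathbf 1_{F'}$, with $a=\kappa'+s$ and $b=s$. Since $f^a\ge f$, it gives (11).

Taking logarithms in (11), we obtain for large $\theta$
$$-\log P(F\cap F')\le\frac{\kappa'\theta+\theta^\nu+\log(m+1)}{\kappa'+s}+\frac{|\log\pi_0|}{s}\le(1-s)\theta+C\theta^\nu\le\theta-1 .$$
By (8), $P(\omega(2h)>\varepsilon/2)\le Ce^{-c\theta^2}$. The left side of (10) therefore has probability at least $e^{1-\theta}-Ce^{-c\theta^2}$, which exceeds $e^{-\theta}$ for large $\theta$. $\square$

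**Lemma 12.** *Let $\kappa'$ be a decoupling exponent and let $p>0$. There is $C$ such that, for every $L>0$ and every strategy with $\|X^-\|_{p,\infty}\le L$,*
$$P(U>Lv)\le C\,v^{-\kappa'p}\,e^{-\sqrt{\log v}},\qquad v\ge1. \tag{12}$$

*Proof.* Replacing $B$ by $B/L$, we may take $L=1$. Fix $1/(1+\eta)<\nu'<\nu<1$.

For $a>0$ let $\tau:=\inf\{t\le T:zV_t<-a\}$, with $\inf\varnothing=\infty$. Then $\{\tau\le T\}=\{D>a\}$, and $zV_\tau\le-a$ on this event by right-continuity. Lemma 9(ii) gives
$$P\big(\tau\le T,\ \operatorname{osc}_{[\tau,T]}Y\le\varepsilon\big)\le P(X^-\ge a). \tag{13}$$
The right side is at most $a^{-p}$. By Lemma 11 with $\theta=p\log a$, for all large $a$,
$$P(D>a)\le a^{-\kappa'p}\exp\big(-(p\log a)^\nu\big).$$
Put $R:=\exp((\log v)^{\nu'})$. By Lemma 9(i) and (8), for all large $v$,
$$\begin{aligned}P(U>v)&\le P(D>v/R)+P(C_0^{N+1}>R)\\&\le v^{-\kappa'p}\exp\big(C(\log v)^{\nu'}-c(\log v)^\nu\big)+C\exp\big(-c(\log v)^{\nu'(1+\eta)}\big).\end{aligned}$$
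Since $\nu>\nu'>1/2$ and $\nu'(1+\eta)>1$, this proves (12). $\square$

### 4.3 Betting on a forecast

To show that Lemma 11 has the right exponent, we need a strategy that, apart from a negligible event, loses only if a price stays in a fixed band. A truncated doubling scheme does this.

Choose $\lambda\ge1$ with $\Lambda\subset[1/\lambda,\lambda]^d$. Then $\lambda e_1-e_i\in K$ and $e_i-e_1/\lambda\in K$. Thus one monetary unit of asset $i$ can be bought for $\lambda$ and sold for $1/\lambda$. For $t<T$ and $i\ge2$, put
$$Q_{t,i}:=\Big\{\sup_{t\le u\le T}|Y^i_u-Y^i_t|<\log(4\lambda^2)\Big\},\qquad M:=1+8\lambda^2 .$$

**Lemma 13.** *For every $n\ge1$ there is a simple strategy that trades only after $t$ and whose profit $\Xi_n$ is a function of $(Y^i_u-Y^i_t)_{u\ge t}$, such that $\Xi_n\ge-M^n$ always and $\Xi_n\ge1$ outside $Q_{t,i}\cup\{N\ge n\}$.*

*Proof.* Let $\Pi_u:=S^i_u/S^i_t$. Wait until $\Pi$ hits $2$ or $1/2$, and then play rounds $j=0,\dots,n-1$. Round $j$ involves $4\lambda M^j/S^i_t$ shares.

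* A round that starts at $2$ is long. It is won at $4\lambda^2$ and lost at $1/2$.
* A round that starts at $1/2$ is short. It is won at $1/(4\lambda^2)$ and lost at $2$.

The position is closed at the end of each round, and at $T$ if it is still open. After a loss the next round starts at once. After a win, or after $n$ losses, trading stops.

Per $1/S^i_t$ shares, a long win earns $4\lambda-2\lambda$ and a short win earns $1/(2\lambda)-1/(4\lambda)$. Closing at any moment of a round loses at most $2\lambda$. Hence round $j$ earns at least $M^j$ if won, and it never loses more than $8\lambda^2M^j=M^{j+1}-M^j$. The losses before round $j$ total at most $M^j-1$. So $\ell(V)\ge-M^n$ at all times, and any win leaves a profit of at least $1$.

Outside $Q_{t,i}$ the process $\Pi$ reaches $4\lambda^2$ or $1/(4\lambda^2)$. When it first does so, either a round is won or all $n$ rounds have already been lost. In the second case $\Pi$ has passed $n$ times between $2$ and $1/2$, so $N\ge n$. $\square$

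Suppose that some increment of $Y^i$ after $t$ is non-degenerate. Then $P(Q_{t,i})<1$, and so
$$P(\Xi_n\ge1)>0\qquad\text{for large }n. \tag{14}$$
Such $t$ and $i$ exist, even with $Y^i_t$ non-degenerate. Indeed, $Y$ is not deterministic and is continuous in $L^2$, so $0<\operatorname{var}Y^i_t<\operatorname{var}Y^i_u$ for some $i$ and $t<u$.

**Lemma 14.** *If $q>\kappa_1p$, there are simple strategies whose profits $X_r$ satisfy, as $r\to\infty$,*
$$\|X_r^+\|_{q,\infty}\to\infty,\qquad\|X_r^-\|_{L^\infty}\,P(X_r<0)^{1/p}\to0 .$$

*Proof.* Choose $\bar\kappa>\kappa_1$ with $q>\bar\kappa p$. By the definition of $\kappa_1$ and the preceding remark, there are $t$, $i$ and standard normal variables $A,G$ with the following properties. The variable $A$ is an affine function of finitely many values of $Y$ up to time $t$. The variable $G$ is an affine function of finitely many increments $Y^i_u-Y^i_t$ with $u>t$. Their correlation $\varrho$ satisfies $\varrho\ge0$ and $1-\varrho^2<\bar\kappa$. On $Q_{t,i}$ we have $|G|\le C_1$ for some constant $C_1$.

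Fix $\nu\in(1/(1+\eta),1)$ and let $n:=\lceil r^{2\nu}\rceil$. Then $M^n=e^{o(r^2)}$, while (8) gives $r^{-2}\log P(N\ge n)\to-\infty$. Choose $\vartheta$ with $1/q<\vartheta<1/(\bar\kappa p)$. On the event $\{A>r\}$, play $e^{\vartheta r^2/2}$ times the strategy of Lemma 13. The profit is
$$X_r=e^{\vartheta r^2/2}\,\mathbf 1_{\{A>r\}}\,\Xi_n .$$
Since $\varrho\ge0$, we have $P(A>r,\,G>C_1)\ge P(A>r)P(G>C_1)$. Therefore
$$P\big(X_r\ge e^{\vartheta r^2/2}\big)\ge P(A>r,\,G>C_1)-P(N\ge n)\ge e^{-r^2/2-o(r^2)} .$$
As $\vartheta>1/q$, the first assertion follows.

The variable $A-\varrho G$ is centered with variance $1-\varrho^2<\bar\kappa$. Hence, for large $r$,
$$P(X_r<0)\le P(A-\varrho G>r-C_1)+P(N\ge n)\le2e^{-r^2/(2\bar\kappa)} .$$
Also $X_r^-\le e^{\vartheta r^2/2+o(r^2)}$. As $\vartheta<1/(\bar\kappa p)$, the second assertion follows. $\square$

### 4.4 Proof of Theorem 5

We have $\|X^-\|_{p,\infty}\le\|X^-\|_{L^p}$ and $\int_1^\infty e^{-\sqrt{\log v}}\,dv/v<\infty$. Integrating (12) therefore gives (4) whenever $q\le\kappa'p$ for some decoupling exponent $\kappa'$. This covers all $q<\kappa p$. The negative statement follows from Lemma 14. $\square$

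### 4.5 Proof of Theorem 6

From now on $q:=\alpha/\gamma$ and $p:=\beta/\delta$. For $\xi\ge0$ and $R\ge0$, put
$$J^R_+(\xi):=\int_R^\infty P(\xi>v)^\gamma\,d(v^\alpha),\qquad J^R_-(\xi):=\int_R^\infty P(\xi>v)^\delta\,d(v^\beta),\qquad J_\pm:=J^0_\pm .$$
The functionals $J_+$ and $J_-$ are homogeneous of degrees $\alpha$ and $\beta$. Directly from the definitions,
$$\|\xi\|_{q,\infty}^\alpha\le J_+(\xi),\qquad\|\xi\|_{p,\infty}^\beta\le J_-(\xi)\le\big(\|\xi\|_{L^\infty}P(\xi>0)^{1/p}\big)^\beta, \tag{15}$$
$$J^R_\pm(\xi+\xi')\le C\big(J^{R/2}_\pm(\xi)+J^{R/2}_\pm(\xi')\big). \tag{16}$$
Since $\ell$ is Lipschitz, $|\xi^B-X^B|\le\zeta:=C|S_T\odot x-W|$. The variable $\zeta$ has all moments, so $J_\pm(\zeta)<\infty$. Assumption 3 and (16) now give
$$1+\mathcal I_\pm(B)\asymp1+J_\pm\big((X^B)^\pm\big), \tag{17}$$
uniformly over all strategies.

*Proof of (ii).* Let $q>\kappa_1p$. By (15), the strategies of Lemma 14 satisfy $J_+(X_r^+)\to\infty$ and $J_-(X_r^-)\to0$. By (17), the problem is ill-posed for every $k$.

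Next take a strategy as in (14) and multiply it by $s\ge1$. By (17), its objective value is at least $cs^\alpha-1-Cks^\beta$. This tends to infinity with $s$ if $\alpha>\beta$, or if $\alpha=\beta$ and $k$ is small.

*Proof of (i).* We prove the conclusion under the weaker hypothesis
$$q\le\kappa'p\quad\text{for some decoupling exponent }\kappa'. \tag{18}$$

*Step 1: finiteness.* Integrating (12) and using (15), we get
$$J_+(U)\le C\,J_-(X^-)^{\alpha/\beta}. \tag{19}$$
By (17), it follows that $\mathcal I_+\le C_2(1+\mathcal I_-)^{\alpha/\beta}$ for a constant $C_2$. Suppose that $\alpha<\beta$, or that $\alpha=\beta$ and $k>C_2$. Then the supremum $v^*$ in (3) is finite, and both $\mathcal I_\pm(B^n)$ are bounded along a maximizing sequence $(B^n)$.

*Step 2: passage to the limit.* Write $X_n,U_n,\xi_n$ for the variables associated with $B^n$. By (17) and (19), $J_+(U_n)$ is bounded, so $(U_n)$ is tight. By Lemma 18, we may assume that $\xi_n\to\xi^B$ in law for some strategy $B$, and that both $\mathcal I_\pm(B^n)$ converge.

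The integrands defining $\mathcal I_\pm(B^n)$ then converge for all but countably many $y$. Fatou's lemma gives $\mathcal I_\pm(B)<\infty$. Bounded convergence on each interval $[0,R]$ gives
$$d_\pm:=\lim_n\mathcal I_\pm(B^n)-\mathcal I_\pm(B)=\lim_{R\to\infty}\lim_n\int_R^\infty w_\pm\big(P(u_\pm(\xi_n^\pm)>y)\big)\,dy\ge0 .$$
For a sequence of non-negative variables $\chi_n$, put $\Delta_\pm(\chi_n):=\lim_{R\to\infty}\limsup_nJ^R_\pm(\chi_n)$. By Assumption 3, $d_\pm\asymp\Delta_\pm(\xi_n^\pm)$. We have $\xi_n^+\le CU_n+\zeta$ and $X_n^-\le\xi_n^-+\zeta$, and $J_\pm^R(\zeta)\to0$ as $R\to\infty$. So (16) yields
$$d_+\le C\Delta_+(U_n),\qquad\Delta_-(X_n^-)\le Cd_-, \tag{20}$$
with $C$ independent of $k$ and of the sequence. Moreover,
$$\mathcal I_+(B)-k\,\mathcal I_-(B)=v^*-d_++kd_- . \tag{21}$$

*Step 3: optimality.* The norms $\|X_n^-\|_{p,\infty}$ are bounded, so (12) holds for all $U_n$ with the same $L$. By (18), $\Delta_+(U_n)=0$. Hence $d_+=0$, and $B$ is optimal by (21). $\square$

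### 4.6 Proof of Theorem 7

By Lemma 17, $\kappa=\kappa_1=\sin^2(\pi H)$. If $H\ne1/2$, this number is a decoupling exponent, so the second inequality in (6) implies (18). All assertions then follow from Sections 4.4 and 4.5.

Let $H=1/2$, so that $\kappa=1$. Theorems 5 and 6 leave only the case $q=p$, with $\alpha\le\beta$ in problem (3).

*The case $\alpha<\beta$.* Let $\Theta\ge1$ be a function of $Y^2_{T/2}$ with $P(\Theta>v)=v^{-p}$ for $v\ge1$. Let $\Xi=\Xi_n$ be as in (14), with $t=T/2$ and $n$ fixed. It is independent of $\Theta$. The variables $X_m:=m^{-1/\beta}(\Theta\wedge e^m)\,\Xi$ are profits of simple strategies. Since $p\delta=\beta$ and $p\gamma=\alpha$,
$$J_-(X_m^-)\le M^{n\beta}\,\frac{1+\beta m}{m},\qquad J_+(X_m^+)\ge P(\Xi\ge1)^\gamma\,\frac{1+\alpha m}{m^{\alpha/\beta}}\to\infty .$$
By (17), the problem is ill-posed for every $k$.

*The case $\alpha=\beta$.* Here $\gamma=\delta$, and we write $J^R:=J^R_+=J^R_-$. We use a good-$\lambda$ argument.

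**Lemma 15.** *Let $H=1/2$ and $\alpha,\gamma>0$. There are $b>1$ and $C$ such that, for every strategy and every $R\ge0$,*
$$J^R(U)\le2\int_R^{bR}P(U>v)^\gamma\,d(v^\alpha)+C\,J^R(X^-). \tag{22}$$

*Proof.* By (1) and continuity, $Y$ is a Brownian motion with drift in the filtration $\mathbb G$. The strong Markov property and (13) give $\pi_0P(D>v)\le P(X^-\ge v)$.

Let $\sigma$ be the first time at which $\sup_{s\le t}|V_s|+\operatorname{Var}_{[0,t]}B$ exceeds $v$. Then $\{\sigma\le T\}=\{U>v\}$. On $\{\sigma\le T,\ D\le v\}$, Lemma 9(i) gives $U\le3C_0^{N_\sigma+1}v$. Conditionally on $\mathcal G_\sigma$, the variable $N_\sigma$ is stochastically dominated by $N$. With $\epsilon_b:=P(3C_0^{N+1}>b)$, we obtain
$$P(U>bv)\le\epsilon_b\,P(U>v)+\pi_0^{-1}P(X^-\ge v).$$
By (8), we can fix $b$ with $2^\gamma b^\alpha\epsilon_b^\gamma\le1/2$. Raise the last inequality to the power $\gamma$ and integrate over $[R,R']$:
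$$\int_{bR}^{bR'}P(U>v)^\gamma\,d(v^\alpha)\le\frac12\int_R^{bR'}P(U>v)^\gamma\,d(v^\alpha)+C\,J^R(X^-).$$
The integrals involving $U$ are finite. Rearranging and letting $R'\to\infty$ proves (22). $\square$

With $R=0$, (22) is (19). With $R=0$, $\gamma=1$ and $\alpha=p$, it is (4) for $q=p$.

Steps 1 and 2 of Section 4.5 use (18) only through (19), so they apply here. Along a further subsequence, $U_n$ converges in law to some $U_\infty$, and $J^0(U_\infty)<\infty$ by Fatou's lemma. Therefore
$$\lim_{R\to\infty}\lim_n\int_R^{bR}P(U_n>v)^\gamma\,d(v^\alpha)=0 .$$
Now (22) gives $\Delta_+(U_n)\le C\Delta_-(X_n^-)$. By (20), $d_+\le C_3d_-$ with $C_3$ independent of $k$. By (21), the limit strategy is optimal whenever $k>\max(C_2,C_3)$. $\square$

### 4.7 Proof of Theorem 8

Immediate liquidation, $B\equiv\ell(x)e_1-x$, satisfies the constraint. Every strategy that satisfies it has $zV_t\ge-z(S_t\odot x)$, so $D\le Ce^{\|Y\|}$. By Lemma 9(i), $U\le CC_0^{N+1}e^{\|Y\|}$. This bound has all moments, by (8) and Fernique's theorem.

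Thus both $\mathcal I_\pm$ are bounded, and a maximizing sequence has tight variations with $\Delta_+(U_n)=0$. By Lemma 18, its limit satisfies the constraint. It is optimal by (20) and (21). $\square$

## Appendix

### A.1 Oscillations of Gaussian paths

**Lemma 16.** *Assumption 2 implies (8).*

*Proof.* We use Borell's isoperimetric inequality [1]: enlarging a set of Gaussian measure $\Phi(a)$ by the Cameron–Martin ball of radius $r$ gives measure at least $\Phi(a+r)$, where $\Phi$ is the standard normal distribution function. Since $\pi_0>0$, outside an event of probability at most $Ce^{-r^2/4}$ we have
$$Y=y+r\phi,\qquad\|y\|\le\varepsilon/8,$$
with $\phi$ in the Cameron–Martin unit ball.

The value of a continuous linear functional at $\phi$ is at most its standard deviation under the law of $Y$. So (2) gives
$$\sum_{j=1}^n|\phi_{t_j}-\phi_{t_{j-1}}|\le Cn^{(1-\eta)/2}(t_n-t_0)^{\eta/2}.$$
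For such a path, $N\ge n$ implies $n\varepsilon/4\le Crn^{(1-\eta)/2}$. This is impossible for $r=cn^{(1+\eta)/2}$ with $c$ small. Similarly, $\omega(h)\le\varepsilon/4+Crh^{\eta/2}\le\varepsilon/2$ for $r=ch^{-\eta/2}$ with $c$ small. $\square$

### A.2 The past and the future of fractional Brownian motion

The value $|\cos\pi H|$ below is classical in another form. By the correspondence of Helson and Szegő [12], it is determined by the norm of the Hilbert transform in a power-weighted $L^2$ space; see [9]. Related angles are studied in [17]. We give a direct proof because we also need the effect of a small gap.

**Lemma 17.** *In the model (5), Assumption 2 holds with $\eta=\min(1,2H)$, and $\rho=\rho_1=|\cos\pi H|$. For all small $h$ and all $t\le T-h$,*
$$\rho(t,t+h)^2\le\cos^2(\pi H)\Big(1-\frac{c}{\log^2h}\Big). \tag{23}$$

*Proof.* The support condition holds because fractional Brownian motion has full support; see [11]. For the remaining claims it suffices to consider one standard fractional Brownian motion $Z$. Upper bounds pass to independent components by the Cauchy–Schwarz inequality. For the lower bound on $\rho_1$, note that each $Y^i$ with $i\ge2$ is a non-zero multiple of such a process plus a drift.

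*Step 1: condition (2).* Let $c_{jl}$ be the covariances of the increments in (2). For $H\ge1/2$ they are non-negative, so $\sum_{j,l}|c_{jl}|=(t_n-t_0)^{2H}$. For $H<1/2$ they are negative off the diagonal, so
$$\sum_{j,l}|c_{jl}|\le2\sum_jc_{jj}\le2n^{1-2H}(t_n-t_0)^{2H}.$$

*Step 2: a formula for the correlation.* Extend $Z$ to the real line. By stationarity of increments we may move the time $t$ to the origin. We use the spectral representation
$$Z_s=c_H\int_0^\infty\frac{(1-\cos sx)\,dW'_x+\sin (sx)\,dW''_x}{x^{H+1/2}},$$
where $W'$ and $W''$ are independent Brownian motions. For $s>0$ and $\varsigma=-H+iy$,
$$\int_0^\infty x^{\varsigma-1}(1-\cos sx)\,dx=-s^{-\varsigma}\Gamma(\varsigma)\cos\frac{\pi\varsigma}2,\qquad\int_0^\infty x^{\varsigma-1}\sin (sx)\,dx=s^{-\varsigma}\Gamma(\varsigma)\sin\frac{\pi\varsigma}2 .$$
The numbers $|\cos(\pi\varsigma/2)|^2$ and $|\sin(\pi\varsigma/2)|^2$ have sum $\cosh\pi y$ and difference $\cos\pi H$.

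Consider finite sums $A=\sum_ja_js_j^{-H}Z_{-s_j}$ and $G=\sum_jb_jr_j^{-H}Z_{r_j}$, with $s_j,r_j>0$. Put $a(y):=\sum_ja_js_j^{-iy}$ and $g(y):=\sum_jb_jr_j^{-iy}$. Plancherel's formula for the Mellin transform gives
$$EA^2=\int_{\mathbb R}|a|^2f\,dy,\qquad EG^2=\int_{\mathbb R}|g|^2f\,dy,\qquad EAG=\int_{\mathbb R}\frac{\cos\pi H}{\cosh\pi y}\,a\bar g\,f\,dy, \tag{24}$$
where $f(y):=(2\pi)^{-1}c_H^2|\Gamma(-H+iy)|^2\cosh\pi y$. The function $f$ is continuous, and $f(y)\asymp(1+|y|)^{-1-2H}$ by Stirling's formula. By the Cauchy–Schwarz inequality,
$$\operatorname{corr}(A,G)^2\le\cos^2(\pi H)\Bigg(1-\frac{\int|g|^2f\tanh^2(\pi y)\,dy}{\int|g|^2f\,dy}\Bigg). \tag{25}$$
In particular, $\rho\le|\cos\pi H|$.

*Step 3: the lower bound.* In (24) take
$$a(y)=g(y)=\frac1{2L}\int_{-L}^Le^{-iuy}\,du=\frac{\sin Ly}{Ly}.$$
As $L\to\infty$, the probability measure proportional to $|g|^2f\,dy$ converges weakly to the point mass at $0$. The correlation computed from (24) therefore tends to $\cos\pi H$.

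For fixed $L$, Riemann sums approximate $g$ in $L^2(f\,dy)$, by dominated convergence. Multiplying all times $s_j,r_j$ by a common factor does not change (24), so they may be taken below $T/2$. Hence $\rho_1\ge|\cos\pi H|$.

*Step 4: the gap.* In the definition of $\rho(t,t+h)$, all times $r_j$ lie in $[h,T]$. Put $L:=2+\log(T/h)$ and $\psi(y):=(\sin(y/2)/(y/2))^2$. The function $\psi$ is the Fourier transform of the triangular function on $[-1,1]$. Hence $g\psi$ is the Fourier transform of an $L^2$ function supported in an interval of length $L$.

The Cauchy–Schwarz inequality, Plancherel's formula and the bound $\psi^2\le Cf$ give
$$\sup_y|g\psi|^2\le\frac L{2\pi}\int|g\psi|^2\,dy\le CL\int|g|^2f\,dy .$$
On $[-1,1]$ we also have $f\le C\psi^2$. So, for a small constant $c$, the interval $|y|\le c/L$ carries at most half of $\int|g|^2f\,dy$. The fraction in (25) is then at least $\frac12\tanh^2(\pi c/L)$, which proves (23). $\square$

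### A.3 Compactness

The following is a standard weak convergence argument; compare [5, 15, 20]. We include it because our class of strategies differs from the one in [5, 20].

**Lemma 18.** *Let $(B^n)$ be strategies whose total variations are tight. Then there is a strategy $B$ such that $\xi^{B^n}\to\xi^B$ in law along a subsequence. If all $B^n$ satisfy the constraint of Theorem 8, so does $B$.*

*Proof.* Let $\mathcal M$ be the space of $(-K)$-valued measures on $[0,T]$ with the weak topology. A basis of $\mathbb R^d$ contained in $K^*$ identifies $\mathcal M$ with a closed set of $d$-tuples of finite positive measures. So $\mathcal M$ is Polish, and its subsets of bounded variation are relatively compact.

Along a subsequence, $(Y,W,dB^n)$ converges in law in $C([0,T],\mathbb R^d)\times\mathbb R^d\times\mathcal M$ to some $(Y,W,dB)$. The law of $(Y,W)$ is fixed, so in the limit $W$ is the same function of $Y$. Put $B_t:=dB([0,t])$. The map $(y,m)\mapsto\int e^{y_T-y_s}\odot m(ds)$ is continuous, and hence $\xi^{B^n}\to\xi^B$ in law.

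To check the second condition of Definition 1, fix $t<t'<u$. Let $\Psi(B)$ be a bounded continuous function of finitely many integrals $\int\varphi\,dB$, where each $\varphi$ is continuous and supported in $[0,t']$. Let $g$ be a bounded Borel function, and put $\tilde g(Y):=g(Y)-E[g(Y)\mid\mathcal F_u]$. Then
$$E\big[\Psi(B^n)\tilde g(Y)\big]=0\qquad\text{for all }n.$$
Under the fixed law of $Y$, the function $\tilde g$ is an $L^1$ limit of bounded continuous functions. The identity therefore passes to $B$. The variables $\Psi(B)$ form a multiplicative class whose $\sigma$-algebra contains $\sigma(B_s,\,s\le t)$. The monotone class theorem gives the required conditional independence.

Finally, by the Skorokhod representation theorem we may assume almost sure convergence. Then $S^n_t\odot x+V^n_t\to S_t\odot x+V_t$ at $t=T$ and at every $t$ that is not an atom of $dB$. Since $K$ is closed and $V$ is right-continuous, the constraint is preserved. $\square$
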